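\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cK}{\mathscr{K}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Sharp Oracle Inequalities for High-Dimensional Cox Regression\\
via Time-Varying Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oracle inequality of Kong and Nan for the Cox lasso requires margin and
compatibility conditions and a positive probability of remaining at risk. Its
leading constant exceeds one, and its remainder is exponential in the $l_1$
radius of the parameter set. For the same population risk, we construct
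estimators whose sparsity oracle inequalities have leading constant one and a
remainder that is linear in the $l_1$ norm, both in expectation and with large
probability. We assume only a bounded dictionary and untied failure times. The
remainder is minimax optimal up to logarithmic factors. The estimated relative
risk varies with time, and this is necessary: no time-constant estimator
satisfies such an inequality, and the lasso fails it even in a correctly
specified model with two covariates.

\medskip\noindent
{\it AMS subject classification:} 62N02.\\
{\it Keywords:} aggregation, Cox regression, minimax rate, oracle inequality,
partial likelihood, sparsity.
\end{abstract}

\section{Introduction}

An oracle inequality compares the finite sample risk of an estimator with the
best available trade-off between approximation and sparsity. For the lasso
\citep{tib96}, such bounds were obtained by \cite{btw07}, \cite{vdg08} and
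\cite{brt09}, and \cite{kn14} carried them over to censored data.
\cite{huang13} bounded the coefficient error in a correctly specified Cox model
through compatibility factors of the Hessian. \cite{bs15} and \cite{xiao20}
treated group penalties in nonparametric and misspecified models.
\cite{lemler16} estimated the whole intensity under an empirical Kullback
divergence, with leading constant one at the slow rate. For neural networks,
\cite{gml26} bounded the population risk studied below, with constants that
depend on a sup-norm bound. We know of no fast-rate inequality for this risk
that has leading constant one and is free of design conditions and of bounds on
the hazard ratio.

Let $Z_i=(Y_i,\Delta_i,X_i)$, $i=1,\dots,n$, be independent copies of
$(Y,\Delta,X)$, where $Y\ge0$ is the follow-up time, $\Delta$ indicates an
observed failure and $X\in\mathscr X$ is the covariate. Given functions
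$\psi_1,\dots,\psi_m$ on $\mathscr X$, put $f_\theta=\sum_k\theta_k\psi_k$. The
model of \cite{cox72} has hazard $\lambda_0(t)e^{f(X)}$, and for $f=f_\theta$
the negative log partial likelihood is
\[
l_n(\theta)=-\frac1n\sum_{i=1}^n\Delta_i\Big\{f_\theta(X_i)
-\log\frac1n\sum_{j=1}^n1(Y_j\ge Y_i)e^{f_\theta(X_j)}\Big\}.
\]
Its population version makes sense for any bounded log relative risk $g(t,x)$:
\[
l(g)=-E\big[\Delta\{g(Y,X)-\log\mu(Y;g)\}\big],\qquad
\mu(t;g)=E\big[1(Y\ge t)e^{g(t,X)}\big].
\]
The excess risk is $\cE(g)=l(g)-l(\bar f)$, where $\bar f$ is a fixed target
function. The choice of $\bar f$ is immaterial in an inequality with leading
constant one.

Theorem 3.1 of \cite{kn14} (we use the numbering of the arXiv version) states
that the lasso $\hat\theta_n$ satisfies, with large probability,
\begin{equation}\label{KN}
\cE(f_{\hat\theta_n})\le\frac{1+\delta}{1-\delta}\,\cE(f_{\theta^*})
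+\frac{\mathcal V_{\theta^*}}{1-\delta},
\end{equation}
where $0<\delta<1$ and $\theta^*$ minimizes $\cE(f_\theta)+\mathcal V_\theta$
over an $l_1$-bounded set $\Theta$. Under a quadratic margin condition,
$\mathcal V_\theta$ is at least of order
\[
\frac{D_\theta}{\delta}\cdot\frac{U_m^4}{\pi^2}\cdot\frac{\log m}{n}.
\]
Here $D_\theta$ is the sparsity inflated by a compatibility constant, $\pi$ is
the probability of being at risk when the study ends, and $U_m$ is exponential
in the $l_1$ radius of $\Theta$. The remainder thus stops tending to zero once
that radius reaches a multiple of $\log n$.

Let $s_\theta$ be the number of nonzero coordinates of $\theta$, and scale the
dictionary so that $\|\psi_k\|_\infty\le1$. Theorem \ref{T1} gives an estimator
$\hat g$, with no tuning parameter, such that
\begin{equation}\label{main}
E\,\cE(\hat g)\le\inf_{\theta\in\mathbb R^m}\Big\{\cE(f_\theta)
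+\frac{s_\theta\log(81mn/s_\theta)+3\|\theta\|_1+\log(6n+12)}{n}\Big\}
\end{equation}
for every distribution with untied failure times. Theorem \ref{T2} gives a
version with large probability, at the price of logarithmic factors. In
comparison with (\ref{KN}), the leading constant is one, the margin and
compatibility constants and $\pi$ have disappeared, and the factor $U_m^4$ has
become an additive term of order $(\log U_m)/n$. Theorem \ref{T3} shows that the
sparsity term and the $l_1$ term are both needed, up to logarithms.

Theorem \ref{T3} also shows that (\ref{main}) is false for the lasso and for
every other estimator that is constant in time, so a change of estimator is
unavoidable. Two limitations should be noted. We do not claim that the
estimators of Theorems \ref{T1} and \ref{T2} can be computed in polynomial time;
Corollary \ref{C1} gives one that can, at the slow rate. Also, we bound the risk
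only. The $l_1$ bound on coefficients that accompanies (\ref{KN}) has no
analogue here, since $\theta$ need not be identifiable.

The main idea is to read the partial likelihood as a game of predicting who
fails next. Bayes mixtures along the failure times were used for testing by
\cite{schure24}. We show that any regret bound in this game converts into a
bound on the population risk. The conversion adds a test subject to the sample
and uses exchangeability, a device known in regression from \cite{fw02},
\cite{mg22} and \cite{qrz24}. Sparsity priors that avoid design conditions are
due to \cite{dt08} and \cite{rt11}. In logistic regression, leaving the model is
known to remove an exponential dependence on the norm \citep{hkl14,foster18}.
Those results concern losses evaluated on one observation, whereas the Cox loss
contains the unknown function $\mu$.

Section 2 gives the assumptions and some notation. Section 3 treats in turn
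bounds in expectation, bounds with large probability, and lower bounds.

\section{Assumptions}

Two assumptions are in force throughout.

\smallskip
{\sc Assumption 1.} $\|\psi_k\|_\infty\le1$ for $k=1,\dots,m$.

\smallskip
{\sc Assumption 2.} $P(Y=t,\Delta=1)=0$ for every $t$.

\smallskip
Assumption 1 is Assumption A of \cite{kn14} after rescaling, and on this scale
their parameter set lies in $\{\|\theta\|_1\le\log U_m\}$. Assumption 2 says
that $F(t)=P(Y\le t,\Delta=1)$ is continuous. It holds whenever the survival
time has a hazard rate, as it does in their model. Their Assumptions B--E and
Conditions I and II are not imposed, nor are proportional hazards or independent
censoring.

We take $n\ge5$ and read $0\log(a/0)$ as $0$. The letters $c$ and $C$ denote
positive absolute constants that may change from line to line. An estimator is a
measurable rule whose values are bounded functions.

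If the Cox model does hold, with bounded $\bar f$ and conditionally independent
censoring, then letting $g$ depend on time brings no artificial gain. Put
$Q_t^g(dx)=e^{g(t,x)}P(Y\ge t,X\in dx)/\mu(t;g)$. The law of $X$ given a failure
at $t$ is then $Q_t^{\bar f}$, so that
\begin{equation}\label{KL}
\cE(g)=\int\mathrm{KL}\big(Q_t^{\bar f},Q_t^g\big)\,dF(t)\ge0 .
\end{equation}

Our estimators use the grid $\cG=n^{-1}\mathbb Z^m$ and the complexity
\[
\kappa_\theta=\log2+s_\theta\log(4emn/s_\theta)+\|\theta\|_1 .
\]
Since $\binom ms\le(em/s)^s$ and $\sum_{z\in\mathbb Z,\,z\ne0}e^{-|z|/n}\le2n$,
we have $\sum_{\theta\in\cG}e^{-\kappa_\theta}\le\sum_{s\ge0}2^{-s-1}=1$. Clearly
$|l(g)-l(g')|\le2\|g-g'\|_\infty$. Rounding the coordinates of $\theta$ toward
zero therefore gives $\theta'\in\cG$ with
\begin{equation}\label{round}
\kappa_{\theta'}\le\kappa_\theta,\qquad\|\theta'\|_1\le\|\theta\|_1,\qquad
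l(f_{\theta'})\le l(f_\theta)+2s_\theta/n .
\end{equation}
For a bounded function $f$ on $\mathscr X$, write
\[
\omega_f=\sup f-\inf f,\qquad\rho_f=e^{f(X)}/\mu(Y;f).
\]
Then $l(f)=-E[\Delta\log\rho_f]$ and $\omega_{f_\theta}\le2\|\theta\|_1$.

We need two concentration inequalities. If $W$ is a sum of independent
$[0,1]$-valued variables, Chernoff's bounds give
\begin{equation}\label{chernoff}
P(W\ge2a)\le e^{-a/3}\quad(a\ge EW),\qquad P(W\le EW/2)\le e^{-EW/8}.
\end{equation}
If $\bar\xi$ is the mean of $n_0$ independent copies of a random element $\xi$
of a separable Hilbert space and $\|\xi\|\le K$, then Bernstein's inequality
\citep{pinelis94} gives, with probability at least $1-2e^{-y}$,
\begin{equation}\label{bernstein}
\|\bar\xi-E\xi\|\le\sqrt{2yE\|\xi\|^2/n_0}+2Ky/n_0 .
\end{equation}

\section{Main results}

\subsection{Oracle inequalities in expectation}

The ratio $\rho_f$ can be exponentially large in $\omega_f$. The first lemma
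explains why only a linear term in $\omega_f$ enters our bounds.

\begin{lem}\label{L1}
For every bounded $f$ and every $H>0$,
\[
E\log(1+\rho_f/H)\le\frac{1+\omega_f+\log(1+H)}{H}.
\]
\end{lem}

\begin{proof}
Adding a constant to $f$ changes nothing, so let $\inf f=0$. Define
$d\nu=e^{f(X)}dP$, a measure of total mass at most $M=e^{\omega_f}$. The set
$\{t:\mu(t;f)\le u\}$ is a half-line and $\mu(t;f)=\nu(Y\ge t)$. Hence
$\nu\{\mu(Y;f)\le u\}\le\min(u,M)$, and
$\int\phi(\mu(Y;f))\,d\nu\le\int_0^M\phi(u)\,du$ for every nonnegative
decreasing $\phi$. Because $\log(1+az)\le a\log(1+z)$ for $a\ge1$ and $z\ge0$,
\begin{align*}
E\log(1+\rho_f/H)&\le\int\log\Big(1+\frac1{H\mu(Y;f)}\Big)d\nu
\le\int_0^M\log\Big(1+\frac1{Hu}\Big)du\\
&=M\log\Big(1+\frac1{HM}\Big)+\frac{\log(1+HM)}{H}.
\end{align*}
The first term is at most $1/H$, and $1+HM\le M(1+H)$.
\end{proof}

We now describe the game. Take a data set of $N=n+1$ subjects with distinct
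failure times. Let $\cR_t=\{i:Y_i\ge t\}$, and put
\[
p_t^\theta(i)=e^{f_\theta(X_i)}\Big/\sum_{j\in\cR_t}e^{f_\theta(X_j)},
\qquad i\in\cR_t .
\]
A failure of subject $i$ generates the loss function
$\theta\mapsto-\log p^\theta_{Y_i}(i)$. A \emph{rule} is a measurable map from
finite sequences of loss functions to probability measures on $\mathbb R^m$. Let
$w_t$ be its value on the losses generated strictly before $t$, in chronological
order. The forecasts of the rule and its regret are
\[
p_t(i)=\int p_t^\theta(i)\,w_t(d\theta),\qquad
\Reg(\theta)=\sum_{i=1}^N\Delta_i\log\frac{p^\theta_{Y_i}(i)}{p_{Y_i}(i)} .
\]
A rule defines an estimator as follows. Given $(t,x)$, append to
$Z_1,\dots,Z_n$ a subject $N$ with covariate $x$ who is censored at $t$, and set
\begin{equation}\label{ghat}
\hat g(t,x)=\log\{Np_t(N)\}.
\end{equation}

\begin{lem}\label{L2}
Suppose the forecasts are bounded below by a positive nonrandom number. Then for
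every $\theta$,
\[
E\,l(\hat g)\le l(f_\theta)+\frac{E\,\Reg(\theta)+1+2\|\theta\|_1+\log(n+2)}{n+1},
\]
where the regret is computed on $n+1$ independent observations.
\end{lem}

\begin{proof}
Let $Z_N$ be a further independent observation, and let $p_t$ refer to the data
$Z_1,\dots,Z_N$. If $Y_N\ge t$, subject $N$ lies in every risk set up to $t$ and
has not failed before $t$. So $p_t(N)$ depends on $Z_N$ only through $X_N$, and
\[
e^{\hat g(t,X_N)}=Np_t(N)\quad\text{for all }t\le Y_N .
\]
The forecasts are equivariant under relabelling of the subjects. By
exchangeability, for every fixed $t$,
\[
E\mu(t;\hat g)=N\,E[1(Y_N\ge t)p_t(N)]=E\sum_{i\in\cR_t}p_t(i)\le1 .
\]
As $\log u\le u-1$, this gives $E\int\log\mu(t;\hat g)\,dF(t)\le0$. Using
exchangeability again,
\[
E\,l(\hat g)\le-E[\Delta_N\hat g(Y_N,X_N)]
=-\frac1N E\sum_{i=1}^N\Delta_i\log\{Np_{Y_i}(i)\}
=E\,l_N(\theta)+\frac{E\,\Reg(\theta)}N .
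\]
Write $f=f_\theta$. Given $Z_i$, the risk set average in the $i$th term of
$l_N(\theta)$ has mean $\{e^{f(X_i)}+n\mu(Y_i;f)\}/N$. Jensen's inequality thus
yields $E\,l_N(\theta)\le l(f)+E\log(1+\rho_f/N)$. Apply Lemma \ref{L1} with
$H=N$.
\end{proof}

\begin{cor}\label{C1}
For each $L>0$ there is an estimator, computable at any $(t,x)$ in $O(n^2m)$
operations, such that
\[
E\,\cE(\hat g)\le\min_{\|\theta\|_1\le L}\cE(f_\theta)
+L\sqrt{\frac{8\log(2m)}n}+\frac{1+2L+\log(n+2)}n .
\]
\end{cor}

\begin{proof}
The losses are convex, and their gradients have entries in $[-2,2]$. Run
exponential weights on the $2m$ vertices of the $l_1$ ball of radius $L$. Charge
each vertex its inner product with the gradient at the current weighted mean,
and let $w_t$ be the point mass at that mean. For losses in an interval of
length $4L$ and at most $N$ rounds, the tuned algorithm has regret at most
$4L\sqrt{N\log(2m)/2}$ \citep[Theorem 2.2]{cbl06}. By convexity this bounds
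$\Reg(\theta)$ on the ball. The forecasts are at least $e^{-2L}/N$, so Lemma
\ref{L2} applies.
\end{proof}

The fast rate comes from the Bayes rule.

\begin{thm}\label{T1}
Let $\hat g$ be defined by (\ref{ghat}) with
\[
w_t(\theta)\propto e^{-\kappa_\theta}\prod_{i:\,\Delta_i=1,\ Y_i<t}p^\theta_{Y_i}(i),
\qquad\theta\in\cG .
\]
Under Assumptions 1 and 2, inequality (\ref{main}) holds.
\end{thm}

\begin{proof}
The normalized prior satisfies $w_0(\theta)\ge e^{-\kappa_\theta}$. The point
$\theta=0$ has posterior mass at least $N^{-N}/2$, so the forecasts are bounded
below. Their product over the failures telescopes:
\[
\prod_{i:\,\Delta_i=1}p_{Y_i}(i)
=\sum_{\theta\in\cG}w_0(\theta)\prod_{i:\,\Delta_i=1}p^\theta_{Y_i}(i).
\]
Hence $\Reg(\theta)\le\kappa_\theta$ on $\cG$. By Lemma \ref{L2} and
(\ref{round}), for every $\theta\in\mathbb R^m$,
\[
E\,l(\hat g)\le l(f_\theta)
+\{2s_\theta+\kappa_\theta+1+2\|\theta\|_1+\log(n+2)\}/n .
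\]
It remains to note that $4e^3<81$ and $2e<6$.
\end{proof}

\subsection{Oracle inequalities with large probability}

Since $l(\hat g)-l(f_\theta)$ can be negative, Theorem \ref{T1} does not imply a
deviation bound with leading constant one. We use a second construction. Each
$e^{f_\theta}$ is replaced by a relative risk with cumulative hazard $O(\log n)$,
and these functions are then aggregated.

For a function $r(t,x)$ put $S_t(r)=E[1(Y\ge t)r(t,X)]$, and for positive $r$
put
\[
R(r)=-E[\Delta\log r(Y,X)]+\int\{S_t(r)-1\}\,dF(t).
\]
Then $l(\log r)\le R(r)$, because $\log u\le u-1$. The next lemma adapts
$Q$-aggregation \citep{drz12,lr14} to $R$. We average square roots, which makes
both terms of $R$ curved.

\begin{lem}\label{L3}
Let $\cK$ be countable, let $\sum_{k\in\cK}e^{-\kappa_k}\le1$, and let $b\ge1$.
Suppose the nonrandom functions $r_k$ satisfy
\begin{equation}\label{bb}
|\log r_k|\le b,\qquad\sup_x\int r_k(t,x)\,dF(t)\le b .
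\end{equation}
Take two independent samples of size $n_0$. Let $\hat S_t$ be the empirical
version of $S_t$ in the first, and let $\cK'=\{k:\sup_t\hat S_t(r_k)\le b\}$.
There is an estimator $\hat r$ such that, for $0<\alpha<1$, with probability at
least $1-\alpha/2$,
\[
R(\hat r)\le R(r_k)+Cb\{\kappa_k+\log(16/\alpha)\}/n_0
\quad\text{for all }k\in\cK'.
\]
\end{lem}

\begin{proof}
Put $u_{jk}=\log(r_j/r_k)$ and $e_{jk}=(\sqrt{r_j}-\sqrt{r_k})^2$, and define
\[
R_k=-E[\Delta\log r_k(Y,X)]+\int S_t(r_k)\,dF,\qquad
D_{jk}=\frac1bE[\Delta u_{jk}^2(Y,X)]+\int S_t(e_{jk})\,dF .
\]
Thus $R_j-R_k=R(r_j)-R(r_k)$. Replacing $E$ and $S_t$ by their versions in the
first sample gives $\tilde R_k$ and $\tilde D_{jk}$. Replacing also $F$ by its
empirical version in the second sample gives the statistics $\hat R_k$ and
$\hat D_{jk}$.

\emph{Curvature.} For a probability vector $w$ let
$r_w=(\sum_kw_k\sqrt{r_k})^2$. Then
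$r_w=\sum_kw_kr_k-\frac12\sum_{j,k}w_jw_ke_{jk}$. Writing
$\sqrt{r_w}=\sum_{j,k}w_jw_k(\sqrt{r_j}+\sqrt{r_k})/2$ and using concavity of
the logarithm,
\[
-\log r_w\le-\sum_kw_k\log r_k-2\sum_{j,k}w_jw_k\log\cosh(u_{jk}/4).
\]
We have $2\log\cosh z\ge z^2/(1+|z|)$ and $|u_{jk}|\le2b$, so
$2\log\cosh(u_{jk}/4)\ge u_{jk}^2/(24b)$. Therefore
\begin{equation}\label{curv}
R(r_w)\le\sum_kw_kR(r_k)-\frac1{24}\sum_{j,k}w_jw_kD_{jk}.
\end{equation}

\emph{Concentration.} The quantities $\tilde R_j-\tilde R_k$ and $\tilde D_{jk}$
are the first-sample means of
\[
\xi=-\Delta u_{jk}(Y,X)+\int_0^Y(r_j-r_k)(t,X)\,dF(t),\qquad
\zeta=\frac{\Delta u_{jk}^2(Y,X)}b+\int_0^Ye_{jk}(t,X)\,dF(t).
\]
By (\ref{bb}) and the Cauchy--Schwarz inequality, $|\xi|\le3b$,
$0\le\zeta\le6b$ and $\xi^2\le8b\zeta$. Both variables thus have second moment
at most $8bD_{jk}$.

Now condition on the first sample and let $j,k\in\cK'$. The errors caused by
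estimating $F$ are the centered second-sample means of
$\xi'=\Delta\hat S_Y(r_j-r_k)$ and $\zeta'=\Delta\hat S_Y(e_{jk})$. Here
$|\xi'|\le b$, $0\le\zeta'\le2b$ and $\xi'^2\le4b\zeta'$. So both have
conditional second moment at most $4b\tilde D_{jk}$.

Put $y_0=\log(16/\alpha)$ and apply (\ref{bernstein}) to these four variables
with $y=\kappa_j+\kappa_k+y_0$. The first two deviations are at most
$D_{jk}/300+Cby/n_0$, and the last two are at most
$\tilde D_{jk}/300+Cby/n_0$. By a union bound, with probability at least
$1-\alpha/2$, for all $j,k\in\cK'$,
\begin{equation}\label{pair}
\max\big\{|\hat R_j-\hat R_k-R_j+R_k|,\ |\hat D_{jk}-D_{jk}|\big\}
\le\frac{D_{jk}}{100}+\eta(\kappa_j+\kappa_k+y_0),
\end{equation}
where $\eta=C_1b/n_0$ for an absolute constant $C_1$.

\emph{The estimator.} If $\cK'$ is empty, set $\hat r=1$. Otherwise set
$\hat r=r_{\hat w}$, where $\hat w$ minimizes
\[
\sum_kw_k(\hat R_k+2\eta\kappa_k)-\frac1{100}\sum_{j,k}w_jw_k\hat D_{jk}
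\]
over probability vectors on $\cK'$. A minimizer exists because $\hat R_k$ and
$\hat D_{jk}$ are bounded on $\cK'$ and the level sets of $\sum_kw_k\kappa_k$
are compact in $l_1$. Fix $k\in\cK'$ and write
\[
A=\sum_j\hat w_jD_{jk},\qquad V=\sum_{i,j}\hat w_i\hat w_jD_{ij},\qquad
\bar\kappa=\sum_j\hat w_j\kappa_j,
\]
with $\hat A$ and $\hat V$ defined likewise from $\hat D$. The derivative of the
criterion at $\hat w$ toward the $k$th vertex is nonnegative, that is,
\[
\sum_j\hat w_j(\hat R_j-\hat R_k)\le(\hat V-\hat A)/50+2\eta(\kappa_k-\bar\kappa).
\]
Inserting (\ref{pair}) three times gives
\[
\sum_j\hat w_j(R_j-R_k)\le0.0202\,V-0.0098\,A
+\eta(3.02\,\kappa_k-0.94\,\bar\kappa+1.04\,y_0).
\]
Since $0.0202<1/24$, (\ref{curv}) yields
$R(\hat r)\le R(r_k)+4\eta(\kappa_k+y_0)$.
\end{proof}

We next build the functions to be aggregated. Fix $0<\alpha<1$, take five
disjoint subsamples of size $n_0=\lfloor n/5\rfloor$, and put
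\[
d=\lceil12\log(n/\alpha)\rceil,\qquad h=d/n_0,\qquad b=40\log n .
\]
Let $t_0=0$, and let $t_1<\dots<t_{J'}$ be the $d$th, $2d$th, \dots\ failure
times in subsample 1. Set $J=\max(J'-8,0)$. For $1\le j\le J$ let
$I_j=[t_{j-1},t_j)$ and $q_j=F(t_j)-F(t_{j-1})$. A bounded function $f$ is
modified in three steps.

\emph{Truncation.} Let
$\phi_j(z)=E[1(Y\ge t_{j-1})\min\{ze^{f(X)},1/h\}]$, and let $\hat\phi_j$ be its
version in subsample 2. Let $z_j$ be the smallest solution of $\hat\phi_j(z)=1$,
with $z_j=1$ if there is none. Put $a_j(x)=\min\{z_je^{f(x)},1/h\}$.

\emph{Damping.} Put
\[
A_j(x)=h\sum_{i<j}a_i(x),\qquad\chi(u)=\frac1{1+e^{u/5}/n},\qquad
\tilde a_j=a_j\,\chi(A_j).
\]
This lowers the hazard of a subject who has survived much longer than $f$
predicts.

\emph{Rescaling.} Let $M_j=E[1(Y\ge t_{j-1})\tilde a_j(X)]$, and let $\hat M_j$
be its version in subsample 3. Let $v_j$ minimize $v\hat M_j-\log v$ over
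$[1/2,2]$. Define
\[
r_f(t,x)=v_j\tilde a_j(x)+1/n\quad(t\in I_j),\qquad r_f(t,x)=1\quad(t\ge t_J).
\]
In these definitions and in the next proof, $E$ integrates over a new
observation with the subsamples held fixed.

\begin{lem}\label{L4}
There is an event $\Omega$, determined by subsample 1, on which $r_f$ satisfies
(\ref{bb}) for all bounded $f$. For each fixed $f$, with probability at least
$1-\alpha/2$, the event $\Omega$ occurs, $\sup_t\hat S_t(r_f)\le b$ in
subsample 4, and
\[
R(r_f)\le l(f)+Ch(\omega_f+\log n)\log n .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the partition.} Let $\Omega$ be the event that
$h/2\le q_j\le2h$ for $j\le J$, that $F(\infty)-F(t_J)\le18h$, and that
$P(Y\ge t_J)\ge4h$ if $J\ge1$. If $h\ge1/2$, then $J=0$ and $\Omega$ is sure.
Otherwise, assign the value $F(Y_i)$ to each failure in subsample 1, and an
independent uniform value on $(F(\infty),1)$ to each censored subject. These are
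$n_0$ independent uniform variables. Their order statistics of ranks
$d,2d,\dots$ cut $[0,1]$ into pieces. Each piece has a length distributed as the
$d$th order statistic, except the last, which is stochastically no longer. By
(\ref{chernoff}), outside probability $2(n_0+1)e^{-d/6}$, all pieces have length
at most $2h$ and all but the last have length at least $h/2$. This implies
$\Omega$: the interval $[F(t_J),F(\infty)]$ is covered by at most nine pieces,
and contains eight complete ones when $J\ge1$.

Both $\log\chi$ and $\log(1-\chi)$ are $\frac15$-Lipschitz, and
$A_{j+1}-A_j=ha_j\le1$. Comparing sums with integrals, we get for every $x$
\begin{align}
h\sum_{j\le J}\tilde a_j&\le e^{1/5}\int_0^\infty\chi(u)\,du\le7\log(n+1),
\label{cum}\\
\frac h4\sum_{i<j}(a_i-\tilde a_i)
&\ge\frac{e^{-1/5}}4\int_0^{A_j}\{1-\chi(u)\}\,du
=\frac{5e^{-1/5}}4\log\frac{\chi(0)}{\chi(A_j)}
\ge-\log\chi(A_j)-\frac1n .\label{gain}
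\end{align}
We always have $1/n\le r_f\le n$. On $\Omega$, (\ref{cum}) gives
$\int r_f(t,x)\,dF(t)\le28\log(n+1)+1\le b$. This proves (\ref{bb}). From now on
we work on $\Omega$.

\emph{Step 2: the normalization.} The function $\phi_j$ is continuous and
nondecreasing, with $\phi_j(0)=0$ and $\phi_j(\infty)\ge4$. Choose $z^-$ and
$z^+$ with $\phi_j(z^-)=1/2$ and $\phi_j(z^+)=2$. The variable $d\hat\phi_j(z)$
is a sum of independent $[0,1]$-valued terms with mean $d\phi_j(z)$. By
(\ref{chernoff}), $\hat\phi_j(z^-)<1<\hat\phi_j(z^+)$ outside probability
$2e^{-d/6}$. So outside probability $2n_0e^{-d/6}$, every equation
$\hat\phi_j(z)=1$ has a solution and
\[
\beta_j:=\phi_j(z_j)=E[1(Y\ge t_{j-1})a_j(X)]\in[1/2,2].
\]
As $\hat\phi_{j+1}\le\hat\phi_j$, and $\hat\phi_j$ is constant beyond
$e^{-\inf f}/h$, we then have
\begin{equation}\label{zz}
e^{-\sup f}\le z_1\le\dots\le z_J\le e^{-\inf f}/h .
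\end{equation}
By (\ref{chernoff}) again, outside probability $n_0e^{-d/6}$, the means of
$1(Y\ge t_{j-1})a_j(X)$ in subsample 4 are all at most $4$. In that case
$\sup_t\hat S_t(r_f)\le9\le b$.

\emph{Step 3: the cost of damping.} Write $\rho=\rho_f$. We have
\[
R(r_f)-l(f)=E[\Delta\log\{\rho/r_f(Y,X)\}]+\int\{S_t(r_f)-1\}\,dF(t).
\]
For $t\ge t_J$, $S_t(r_f)\le1$. For $t\in I_j$, $r_f\ge v_ja_j\chi(A_j)$ and
$S_t(r_f)\le v_jM_j+1/n$. The criterion defining $v_j$ has second derivative at
least $1/4$ on $[1/2,2]$. Hence for every $v$ in this interval,
\[
(v_jM_j-\log v_j)-(vM_j-\log v)\le(v_j-v)(M_j-\hat M_j)-\frac{(v_j-v)^2}8
\le2(\hat M_j-M_j)^2 .
\]
The choice $v=1/\beta_j$ gives
\[
v_jM_j-\log v_j-1\le\log\beta_j-\frac{\beta_j-M_j}{\beta_j}+2(\hat M_j-M_j)^2 .
\]
Since $q_j/\beta_j\ge h/4$, inequality (\ref{gain}) shows that the middle term
pays for the damping:
\[
\sum_jq_j\frac{\beta_j-M_j}{\beta_j}
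\ge\frac h4E\sum_i1(Y\ge t_{i-1})(a_i-\tilde a_i)(X)
\ge-\sum_jE[\Delta1(Y\in I_j)\log\chi(A_j(X))]-\frac1n .
\]
Altogether, $R(r_f)-l(f)\le T_1+2T_2+2/n$, where
\[
T_1=E[\Delta1(Y\ge t_J)\log\rho]
+\sum_jE\Big[\Delta1(Y\in I_j)\log\frac{\beta_j\rho}{a_j(X)}\Big],\qquad
T_2=\sum_jq_j(\hat M_j-M_j)^2 .
\]

\emph{Step 4: the term $T_1$.} Because $\beta_j\le z_j\mu(t_{j-1};f)$, for
$Y\in I_j$ we have
\[
\frac{\beta_j\rho}{a_j(X)}=\max\Big\{\frac{\beta_j}{z_j\mu(Y;f)},\ \beta_jh\rho\Big\}
\le\frac{\mu(t_{j-1};f)}{\mu(t_j;f)}\,(1+2h\rho).
\]
Also $\rho\le n(1+2h\rho)$, and $\mu(0;f)/\mu(t_J;f)\le ne^{\omega_f}$ on
$\Omega$. Telescoping and Lemma \ref{L1} give
\[
T_1\le E\log(1+2h\rho)+18h\log n+2h(\omega_f+\log n)\le Ch(\omega_f+\log n).
\]

\emph{Step 5: the term $T_2$.} We may suppose $J\ge1$. Then
$T_2=\|\bar\xi-E\xi\|^2$, where $\bar\xi$ is the mean in subsample 3 of the
vector $\xi=(\sqrt{q_j}\,1(Y\ge t_{j-1})\tilde a_j(X))_{j\le J}$. Let $j(Y)$ be
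the largest $j\le J$ with $t_{j-1}\le Y$. The $a_j$ are nondecreasing in $j$, so
(\ref{cum}) gives $\|\xi\|^2\le b\,a_{j(Y)}(X)\le b/h$. Moreover
$a_j\ge(z_j/z_{j+1})a_{j+1}$, whence by (\ref{zz})
\[
E\,a_{j(Y)}(X)\le\sum_{j<J}\Big(\beta_j-\frac{z_j}{z_{j+1}}\beta_{j+1}\Big)+\beta_J
=\beta_1+\sum_{j<J}\beta_{j+1}\Big(1-\frac{z_j}{z_{j+1}}\Big)
\le2(1+\omega_f+\log n).
\]
By (\ref{bernstein}) with $y=d$, we have $T_2\le Chb(\omega_f+\log n)$ outside
probability $2e^{-d}$.

The exceptional probabilities add up to at most
$(5n_0+4)e^{-d/6}\le2n(\alpha/n)^2\le\alpha/2$.
\end{proof}

The two lemmas combine into the counterpart of (\ref{KN}).

\begin{thm}\label{T2}
For each $0<\alpha<1$ there is an estimator $\tilde g$, depending only on the
data, the dictionary and $\alpha$, with the following property. Under
Assumptions 1 and 2, with probability at least $1-\alpha$,
\[
\cE(\tilde g)\le\inf_{\theta\in\mathbb R^m}\Big\{\cE(f_\theta)
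+\frac{C\log n}n\Big[s_\theta\log\frac{emn}{s_\theta}
+(\|\theta\|_1+\log n)\log\frac n\alpha\Big]\Big\}.
\]
\end{thm}

\begin{proof}
Let $\tilde g=\log\hat r$, where $\hat r$ is the estimator of Lemma \ref{L3} for
the functions $r_{f_\theta}$, $\theta\in\cG$, computed from subsamples 4 and 5.
Conditionally on subsamples 1--3, that lemma applies on $\Omega$. Fix
$\theta\in\mathbb R^m$, take $\theta'$ as in (\ref{round}), and apply Lemma
\ref{L4} to $f_{\theta'}$. With probability at least $1-\alpha$,
\[
l(\tilde g)\le R(\hat r)\le l(f_\theta)+\frac{2s_\theta}n
+Ch(\|\theta\|_1+\log n)\log n+\frac{Cb\{\kappa_\theta+\log(16/\alpha)\}}{n_0}.
\]
This is the stated bound for one $\theta$. Along a sequence for which the
nonrandom bound decreases to its infimum, the corresponding events decrease, so
their intersection also has probability at least $1-\alpha$.
\end{proof}

If $U_m$ and $\pi$ are regarded as known constants, as they are in the tuning
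parameter of \cite{kn14}, the extra factor $\log n$ is not needed.

\begin{cor}\label{C2}
Suppose also that $Y\le\tau$ and $P(Y\ge\tau)\ge\pi>0$. Let $U\ge1$ and
$\Gamma=U^2/\pi$. There is an estimator $\tilde g$ such that, with probability
at least $1-\alpha$,
\[
\cE(\tilde g)\le\inf_{\|\theta\|_1\le\log U}\Big\{\cE(f_\theta)
+\frac Cn\Big[\Gamma s_\theta\log\frac{emn}{s_\theta}+\Gamma^2\log\frac e\alpha\Big]\Big\}.
\]
\end{cor}

\begin{proof}
Use three subsamples. For $\theta\in\cG$ with $\|\theta\|_1\le\log U$, let
$\hat\mu$ be the version of $\mu=\mu(\cdot\,;f_\theta)$ in the first. Put
$\tilde\mu=\max(\hat\mu,\pi/U)$ and $r_\theta=e^{f_\theta}/\tilde\mu$. Then
$1/\Gamma\le r_\theta\le\Gamma$, so Lemma \ref{L3} applies to the other two
subsamples with $b=\Gamma$ and $\cK'=\cK$. We have $\mu\ge\pi/U$ on $[0,\tau]$
and $u-1-\log u\le(u-1)^2/u$. Therefore
\[
R(r_\theta)-l(f_\theta)=\int\Big(\frac\mu{\tilde\mu}-1-\log\frac\mu{\tilde\mu}\Big)dF
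\le\frac{U^2}{\pi^2}\int(\hat\mu-\mu)^2\,dF .
\]
The last integral never exceeds $U^2$. Together with (\ref{bernstein}) in
$L_2(F)$, this shows that it is at most $CU^2\log(e/\alpha)/n$ with probability
at least $1-\alpha/2$. Conclude as in Theorem \ref{T2}, using $\log U\le\Gamma$.
\end{proof}

\subsection{Lower bounds}

In this subsection $\mathscr X=[-1,1]^m$ and $\psi_k(x)=x_k$. All the
distributions constructed satisfy Assumption 2.

\begin{thm}\label{T3}
There are absolute constants $c,C>0$ for which the following hold.

{\rm(a)} Let $m=2$ and $L\ge4\log n$. For every estimator
$\hat\theta\in\mathbb R^2$ there is a Cox model with $\bar f=f_\theta$,
$s_\theta=1$, $\|\theta\|_1=L$ and $\pi\ge e^{-e}$, under which
$P\{\cE(f_{\hat\theta})\ge c\}\ge1/8$.

{\rm(b)} Let $m=1$ and $L\ge C\log n$. For every estimator $\hat f(x)$ that does
not depend on time, there is a distribution with
$E\,l(\hat f)\ge\min_{|\theta|\le L}l(f_\theta)+c$.

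{\rm(c)} Let $1\le s\le m$ and $L\ge\max(s,C)$. For every estimator
$\hat g(t,x)$ there is a distribution with
\[
E\,l(\hat g)\ge\min_{s_\theta\le s,\ \|\theta\|_1\le L}l(f_\theta)
+c\min\Big\{1,\frac{s\log(em/s)+L/\log L}n\Big\}.
\]
\end{thm}

When $L$ is of order $\log n$, the remainder in (\ref{main}) is $O(\log n/n)$ in
the settings of (a) and (b), while the estimators considered there have an error
bounded away from zero. Part (c) matches (\ref{main}) up to a factor $C\log n$
whenever the remainder is at most one. It matches up to a constant if in
addition $m/s\ge n$ and $L$ is of order $s$.

\begin{proof}
We repeatedly use $(1-1/n)^n\ge1/4$.

(a) Take unit baseline hazard and censoring at time $1$. Let $X$ equal
$x_0=(0,0)$ or $x_1=(1/L,1/L)$ with probability $(1-1/n)/2$ each, and a rare
value $x_2$ with probability $1/n$. In the first model $\theta=(L,0)$ and
$x_2=(0,1)$. In the second, $\theta=(0,L)$ and $x_2=(1,0)$. In both, $\bar f$
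takes the values $0,1,0$ at $x_0,x_1,x_2$. With probability at least $1/4$ the
rare value is not sampled, and given this the data have the same law in both
models.

For $t\le1$, the odds of $x_1$ and of $x_2$ against $x_0$ under $Q_t^{\bar f}$
are $e^{1-(e-1)t}\in[e^{2-e},e]$ and $2/(n-1)$. Compare these with the odds
under $Q_t^{f_{\hat\theta}}$. If $\hat\theta_1+\hat\theta_2\le L/2$, the first is
multiplied by at most $e^{-1/2}$. Otherwise some $\hat\theta_k$ exceeds
$\log n$, and in one of the models the second is multiplied by at least $n$. So
for every $\hat\theta$ there is a model in which, for all $t\le1$, one of the
odds is wrong by more than $0.1$. As $Q_t^{\bar f}(x_0)\ge1/(2+e)$, the total
variation distance is then at least $c$. Now (\ref{KL}), Pinsker's inequality
and $F(1)\ge1-1/e$ give $\cE(f_{\hat\theta})\ge c$. In one of the two models
this happens with conditional probability at least $1/2$.

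\smallskip
For (b) and (c) we record two facts. For $H\ge5$ and a vector
$g=(g_0,\dots,g_H)$, let
\[
A(g)=\frac1H\sum_{i=1}^H\log(1+e^{g_{i-1}-g_i}).
\]
From $\log(1+e^{-y})\ge\log2-y/2$ we get
\begin{equation}\label{AB}
\frac1H\sum_{i=1}^H(g_H-g_i)=\frac1H\sum_{i=1}^H(i-1)(g_i-g_{i-1})
\ge(H-1)\log2-2HA(g).
\end{equation}
The right side has mean at least $H/3$ if $A(g)$ has mean at most $1/10$. Also,
since $\log(1+y)\le\sqrt y$,
\begin{equation}\label{small}
\int_0^1\log\Big(1+\frac1u\sum_{i\ge1}e^{-10i}\Big)du\le0.014 .
\end{equation}

(b) Let $X$ take the values $i/H$, $0\le i\le H$, with probability $p=1/(H+1)$
each. A subject at level $i\ge1$ fails at a uniform time in $(H-i,H-i+1)$, and
level $0$ is censored at $H$. Identify $f$ with its values $f_i=f(i/H)$, and put
$l_0=Hp(\log p-1)$. Then
\[
l(f)-l_0=p\sum_{i=1}^H\int_0^1\log\Big(1+\frac1u\sum_{j<i}e^{f_j-f_i}\Big)du
\ge Hp\,A(f).
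\]
For $\theta=10H$, (\ref{small}) gives $l(f_\theta)-l_0\le0.014Hp$. This proves
the claim if $EA(\hat f)\ge1/10$.

Otherwise, mix this distribution with weight $1/n$ on a subject at level $H$ who
is censored at time $H$. Let $p'=(1-1/n)p$, and define $l_0'$ from $p'$. Under
the mixture,
\[
l(f)-l_0'\ge p'\sum_{i=1}^H(f_H-f_i-\log n)_+,\qquad
l(0)-l_0'\le Hp'\{1+\log(2H+2)\}.
\]
The new law of the sample dominates $1/4$ times the old one. By (\ref{AB}),
\[
E\,l(\hat f)-l(0)\ge Hp'\{(H/3-\log n)/4-1-\log(2H+2)\}.
\]
This exceeds $c$ when $H$ is a large enough multiple of $\log n$, and $10H\le L$
if $C$ is large.

(c) It suffices to obtain the two terms separately.

\emph{The term in $L$.} We use one coordinate. Let $1\le k\le n$,
$H=\lceil200\log(ek)\rceil$ and $p=1/(2n)$. For $1\le j\le k$ and $0\le i\le H$
put
\[
x_{ji}=\{(k-j)(H+1)+i\}/\{k(H+1)\}.
\]
Draw $\eta_1,\dots,\eta_k$ independently and uniformly from $\{1,\dots,H\}$.
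Given $\eta$, block $j$ consists of mass $p$ at $x_{j,\eta_j}$ that fails
uniformly in $(j-1,j)$, and mass $p$ at $x_{j,\eta_j-1}$ that is censored at
$j$. The remaining mass sits at $x=-1$ and is censored at $0$. Put
$l_0=kp(\log p-1)$. As in (b),
\[
l(g)-l_0\ge p\sum_j\int_{j-1}^j
\log\big(1+e^{g(t,x_{j,\eta_j-1})-g(t,x_{j,\eta_j})}\big)\,dt ,
\]
and $l(f_\theta)-l_0\le0.014kp$ for $\theta=10k(H+1)$.

Let $O_j$ be the event that block $j$ is not sampled. It has probability at
least $1/4$, and given $O_j$ the index $\eta_j$ is uniform and independent of
the sample. With expectations now including $\eta$, define
\[
a=\frac1k\sum_j\int_{j-1}^j
E\big[A\big(\hat g(t,x_{j0}),\dots,\hat g(t,x_{jH})\big)\,\big|\,O_j\big]\,dt .
\]
If $a\ge1/10$, then $E\{l(\hat g)-l(f_\theta)\}\ge(a/4-0.014)kp\ge0.011kp$.

If $a<1/10$, mix in with weight $1/n$ a subject at $x_{jH}$ censored at $j$,
where $j$ is uniform. Let $p'=(1-1/n)p$, and define $l_0'$ from $p'$. The added
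mass in each block is at least $p'/k$, and the mass at risk at any $t>0$ is at
most $6kp'$. Under the mixture, therefore,
\[
l(g)-l_0'\ge p'\sum_j\int_{j-1}^j\{g(t,x_{jH})-g(t,x_{j,\eta_j})-\log k\}_+\,dt,
\qquad l(0)-l_0'\le kp'(1+\log6k).
\]
In the $j$th term, restrict to samples containing neither block $j$ nor an added
subject, an event of probability at least $1/16$. By (\ref{AB}),
\[
E\{l(\hat g)-l(0)\}\ge kp'\{(H/3-\log k)/16-1-\log6k\}\ge kp' .
\]
In either case, some value of $\eta$ gives a difference of at least $ck/n$. The
largest $k\le n$ with $10k(H+1)\le L$ is at least $c\min(n,L/\log L)$.

\emph{The term in $s$.} Form $s$ disjoint groups of $q=\lfloor m/s\rfloor$
coordinates. To draw $X$, choose a group uniformly, fill it with independent
random signs, and set all other coordinates to zero. Let $\theta$ have exactly
one nonzero entry $\pm\gamma$ in each group, where $\gamma\le1/2$. Let
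$P(\Delta=1\mid X)=e^{f_\theta(X)-1}$, and let $Y$ be exponential with rate $e$,
independent of $(\Delta,X)$. This is a Cox model with $\bar f=f_\theta$, unit
baseline hazard and censoring hazard $e-e^{f_\theta(X)}$.

Neither $F$ nor the map $g\mapsto Q_t^g$ depends on $\theta$, and
$F(\infty)\ge1/e$. The law $Q^\theta=Q_t^{f_\theta}$ does not depend on $t$. Put
$\bar Q=\int Q_t^{\hat g}\,dF/F(\infty)$. By (\ref{KL}), convexity and Pinsker's
inequality,
\[
l(\hat g)-l(f_\theta)\ge(2/e)\,\|Q^\theta-\bar Q\|_{\rm TV}^2 .
\]
The Varshamov--Gilbert bound over an alphabet of size $2q$ provides $M\ge2$ such
vectors $\theta$, any two differing in at least $s/4$ groups, with
$\log M\ge cs\log(em/s)$. The density of $Q^\theta$ relative to the law of $X$
is $1+\gamma^{-1}f_\theta\tanh\gamma$. So these laws are at least
$(\tanh\gamma)/8$ apart in total variation. The Kullback--Leibler divergence
between any two laws of the sample is at most $Cn\gamma^2$. Take
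$\gamma^2=c\min(1,n^{-1}\log M)$ with $c$ small. Every test among these $M$
hypotheses then has maximal error probability bounded below by a positive
constant \citep[Chapter 2]{tsy09}. Hence
$E\,l(\hat g)-l(f_\theta)\ge c\gamma^2$ for one of them.
\end{proof}

\end{document}
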